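# Inductive Synthesis of Expressions from Input/Output Examples without Building the Product Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bārzdiņš, Bārzdiņš, Apsītis and Sarkans enumerate the expressions of weight at most $l$ that agree with $s$ input/output examples in a finite algebra. Their setup builds the $s$th power of the algebra. If the domain has $n$ elements and $N=n^s$, this takes at least $N^2$ steps as soon as one binary operation is total. We lower this exponent. Let all operations be at most binary, let $s\ge3$ and $l\le N^{O(1)}$, and let the weight be size, depth, or any other weight with a subcubic matrix product. For every $\eta>0$ there are $\varepsilon>0$ and a deterministic algorithm with setup time $O(N^{2-\varepsilon})$. It prints each of the first $N^{2-\eta}$ expressions in time linear in its length, and each later one with $O(N^\eta)$ additional steps. For one example and every admissible weight, we remove the factor $\log l$ from the time per expression. We also treat general weights with small $l$, and higher arities with sum or maximum weights. Quadratic setup is shown to be unavoidable for deterministic algorithms with small step time that use the weight only as a black box.

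## 1 Introduction

A natural way to infer a formula from examples is to list the simple expressions that agree with all of them. Exhaustive search is wasteful here, because many expressions take the same values on the examples.

This observation was turned into an algorithm in [3] and extended to weighted expressions in [2]. For one example, Theorem 1 of [2] lists the terms $t_1,t_2,\dots$ of weight at most $l$ over an algebra $\mathcal K$ in setup time $O(|\mathcal K|\log l)$ and step time $O(|t_i|\log l)$. For $s$ examples, Theorem 5 of [2] applies this algorithm to the power $\mathcal K^s$. It states setup time $O(|\mathcal K|^s)$ and step time $O(|t_i|)$, leaving out the factors $\log l$. The authors found the setup to be the main obstacle in their experiments. The same product construction is used in later synthesis with tree automata [20].

The case of one example is close to the search for best derivations in a grammar [13]. The algorithms of [6, 12] allow general monotone weights and produce sorted output, but may spend a heap operation on every position of a term. Smaller overheads are known for additive weights [10, 11, 19].

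Products have also been studied. Chistikov and Rino [7] intersect word automata with fewer transitions than the direct product has. Following Strassen [17], Brand et al. [4, 5] apply an operation of a power to whole sets of tuples faster than by inspecting its table. Stoian [16] speeds up min-sum subset convolution through min-plus matrix products. A fast convolution does not by itself give a fast setup, however. A lightest term can have depth of order $N$, the number of tuples, and one convolution per level then costs at least $N^2$.

In this paper we obtain setup time $O(N^{2-\varepsilon})$ however deep the terms are (Theorem 5). We assume at most binary operations, at least three examples, $l\le N^{O(1)}$, and a subcubic weight function. Both weight functions given as examples in [2] are subcubic. The bound is polynomially smaller than $|\mathcal K|^s$ for dense algebras, for instance when a binary operation is total. The step time stays $O(|t_i|)$, except for an additive $O(N^\eta)$ when $N^{2-\eta}<i<N^2$. We know of no earlier subquadratic bound in this generality, even for deciding whether some term fits the examples. The proof uses two recent results of Alman and Vassilevska Williams [1] as subroutines.

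Section 3 first obtains the optimal step time $O(|t_i|)$ for one example and every weight function of [2]. Section 4 proves Theorem 5 and two results for other weights and arities. Section 5 shows why some knowledge of the weight function is needed.

## 2 Definitions and notations

We use the model of [2]. Fix a finite signature $\Sigma$, and let $\mathcal D=\{0,\dots,n-1\}$ with $n\ge2$. A *$\Sigma$-algebra* $\mathcal K$ is a set of equalities $f(a_1,\dots,a_r)=a_0$ with distinct left sides, in which every element of $\mathcal D$ occurs. We put $m=|\mathcal K|$. The number of symbols in a term $t$ is $|t|$.

A *weight function* is given by $w(x_i)=0$ and $w(f(t_1,\dots,t_r))=\tilde f(w(t_1),\dots,w(t_r))$. Each $\tilde f$ takes nonnegative integer values, is computable in constant time, and satisfies:

- **A1.** $\tilde f$ is greater than each of its arguments.
- **A2.** $\tilde f$ is nondecreasing in each argument.

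An *example* is a pair $(\langle a_1,\dots,a_k\rangle,b)$ with distinct $a_j$. A term in $x_1,\dots,x_k$ *satisfies* it if its value at $a_1,\dots,a_k$ is defined in $\mathcal K$ and equals $b$. For a set $Q$ of examples, $A^Q_{\mathcal K,l}$ is the set of terms of weight at most $l$ that satisfy all of them. We put $s=|Q|$ and $N=n^s$.

An enumeration has *setup time* $T$ and *$i$th step time* $T_i$ if the first object is printed within time $T+T_1$ and the $i$th within time $T_i$ after its predecessor. All algorithms are deterministic and run on a word RAM, where a word holds an address or a weight. Weights greater than $l$ are replaced by $\infty$.

**Rule systems.** A *rule system* has finitely many *nodes* and *rules* $z\leftarrow\varphi(y_1,\dots,y_r)$ of bounded arity. The node $z$ is the *head* of the rule. The function $\varphi$ is computable in constant time, satisfies A2, and is at least as large as each argument.

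A *derivation* of $z$ consists of a rule with head $z$ and derivations of its arguments. Its weight is computed with the functions $\varphi$. Let $p(z)$ be the least weight of a derivation of $z$. The *key* of a rule is $\varphi(p(y_1),\dots,p(y_r))$. By A2, $p(z)$ is the least key of a rule with head $z$.

An algebra and one example give a system on $\mathcal D$. It has one rule for each equality and, for each $x_j$, a rule of arity 0 and weight 0 with head $a_j$. The derivations of $b$ correspond bijectively to the terms satisfying the example, with the same sizes and weights.

**Results used.**

- **F1** [18]. There is a priority queue for $V$ integer keys in $\{0,\dots,l\}$ with insertion, decrease of a key and access to the minimum in constant time, and deletion in time $O(\log\log(4+\min(V,l)))$.
- **F2.** For $\sigma\times\sigma$ integer matrices with entries of absolute value $\sigma^{O(1)}$, the $(\min,+)$-product takes time $O(\sigma^{2.9995})$ [1, Theorem 2]. The $(\min,\max)$-product takes time $O(\sigma^{2.69})$ [9].
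- **F3** [1, Theorem 3]. Let $\Delta\ge d^{18}$, and let $U$ and $V$ be 0/1 matrices of sizes $\Delta\times d$ and $d\times\Delta$. After preprocessing in time $O(\Delta^2/d^{0.063})$, any requested entry of $UV$ can be computed in time $O(d^{0.437})$.

For $0<\kappa\le1/18$, call $w$ *$\kappa$-subcubic* if, for every binary $f$, the matrix $\big(\min_j\tilde f(U_{ij},V_{jh})\big)_{i,h}$ can be computed in time $O(\sigma^{3-\kappa})$ from $\sigma\times\sigma$ matrices with nonnegative integer entries $\sigma^{O(1)}$. By F2 this holds with $\kappa=0.0005$ if each binary $\tilde f$ is a constant plus the sum or the maximum of its arguments. This covers depth, and size with a separate positive price for each symbol.

## 3 Synthesis from one example

**Theorem 1.** *Let $\Sigma$ and any weight function $w$ be fixed. Given $\mathcal K$, a set $Q$ consisting of one example, and $l$, the set $A^Q_{\mathcal K,l}$ can be enumerated without repetition in setup time $O(m+n\log\log(4+\min(n,l)))$ and $i$th step time $O(|t_i|)$. With step time $O(|t_i|+\log i)$, the terms can be printed in order of weight.*

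*Proof.* We work with a general rule system, since Section 4 needs this. The setup is Knuth's algorithm [13] with the queue F1. The new part is the step time.

### 3.1 Construction of the annotated system

Every node has a tentative value, initially $\infty$. To *relax* a rule whose arguments are all settled means to lower the tentative value of its head to the key of the rule, if the key is smaller. We repeatedly select an unsettled node of least tentative value and *settle* it. We stop when no unsettled node has a finite value. Not every rule has to be relaxed.

**Lemma 2.** *Suppose that before each selection, and on stopping, the following holds:*

$(*)$ *for every rule with settled arguments and unsettled head, some unsettled node has tentative value at most the key of that rule.*

*Then exactly the nodes with $p(z)\le l$ are settled, with value $p(z)$, in nondecreasing order of $p$.*

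*Proof.* Use induction on the selections. Finite tentative values are weights of derivations, so they are at least $p$. Let $v$ be unsettled with $p(v)\le l$. In a lightest derivation of $v$, take a lowest rule whose head is unsettled. Its arguments are settled, and its key is at most $p(v)$. By $(*)$, the least tentative value of an unsettled node is at most $p(v)$. This holds for every such $v$. Hence the algorithm does not stop, and the selected node has the correct value and the least $p$ among unsettled nodes. □

An *annotation* arranges, for every node $z$, the rules with head $z$ and finite key into a rooted tree. Each rule has at most four *successors* in this tree, and their keys are at least its own. The root is the *first rule* of $z$. We require that expanding a node by first rules alone terminates.

**Lemma 3.** *A system with $V$ nodes and $R$ rules can be annotated in time $O(R+V\log\log(4+\min(V,l)))$.*

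*Proof.* Relax each rule as soon as all its arguments are settled, so that $(*)$ holds, and use F1. The first rule of $z$ is the one that gave $z$ its final value. Its arguments were settled before $z$, which gives termination. Put the other rules of $z$ with finite key into a binary heap, in linear time, and hang the heap below the first rule. □

### 3.2 Term output

We generate derivations by successive deviations from a lightest one, as in [10, 14, 19]. A tournament stored on each derivation finds its best unused deviation without solving any inequality.

**Lemma 4.** *Suppose that a node $b$ of an annotated system has finitely many derivations of weight at most $l$. They can be enumerated without repetition, each in time proportional to its size. Sorted order costs $O(\log i)$ more in step $i$.*

*Proof.* Assume $p(b)\le l$. Only derivations whose rules all have finite keys need be considered. Let $M(z)$ be the derivation of $z$ by first rules. Let $M(\rho)$ consist of the rule $\rho$ above the derivations $M(y)$ of its arguments. The weight of $M(\rho)$ is the key of $\rho$.

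Order the positions of a derivation as in prefix notation. Its *pivot* is the last position that does not carry a first rule. For $M(b)$, let the pivot be the root. A *move* in $t$ is a pair $(v,\rho)$, where $v$ is the pivot or a later position and $\rho$ is a successor of the rule at $v$. The move replaces the subderivation at $v$ by $M(\rho)$.

After this move the pivot is $v$. Before it, the subderivation at $v$ was $M(\rho')$, where $\rho'$ is the predecessor of $\rho$. Conversely, let $t'\ne M(b)$ have the rule $\rho$ at its pivot $v$. Putting $M(\rho')$ at $v$ gives a derivation $t$ in which $(v,\rho)$ is a move. So $t'$ arises from exactly one derivation by exactly one move, and $w(t)\le w(t')$ by A2.

Undoing a move lowers by one the sum, over all positions, of the depths of the rules in the annotation. Thus the derivations of weight at most $l$ form a tree under moves, with root $M(b)$.

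The *record* of $t$ stores $t$, its unused moves, and the weight $w(v)$ of each subderivation. It also stores $\beta(v)$, the least weight that the subderivation at $v$ can have after one unused move at or below $v$. Suppose that $v$ has function $\varphi$ and children $v_1,\dots,v_r$. By A2, $\beta(v)$ is the minimum of the keys of the unused moves at $v$ and of the numbers

$$\varphi\big(w(v_1),\dots,w(v_{j-1}),\beta(v_j),w(v_{j+1}),\dots,w(v_r)\big),\qquad 1\le j\le r.$$

A record is therefore built in time $O(|t|)$. Call it *live* if $\beta\le l$ at its root.

Print $M(b)$, build its record, and keep the live records on a stack. In each later step take the top record $t$, and follow the minima from its root down to a move $(v,\rho)$. Mark the move as used and recompute $\beta$ along this path. Build the resulting derivation $t'$ by copying $t$ outside the subderivation at $v$ and expanding $M(\rho)$. Print $t'$, remove the old record if it is no longer live, and push the new record if it is live.

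The path to $v$ is part of $t'$, and the replaced subderivation is never traversed. So the step takes time $O(|t'|)$, even when $t$ is much larger. Every move that leads to weight at most $l$ is made exactly once.

For sorted output, keep the live records in a binary heap ordered by $\beta$ at the root. Every unprinted derivation descends from the result of an unused move and weighs at least as much, so the order is correct. □

Lemmas 3 and 4, applied to the system of the example, prove Theorem 1. □

## 4 Synthesis from several examples

The algebra $\mathcal K^s$ has domain $\mathcal D^s$ and coordinatewise operations. As in [2], the set $Q$ becomes one example in $\mathcal K^s$. Its rule system has $N$ nodes, which we call *tuples*. We shall avoid writing down its rules.

**Theorem 5.** *Let all symbols of $\Sigma$ have arity at most 2, and let $w$ be $\kappa$-subcubic. Fix $c\ge1$ and $0<\eta\le1/300$, and put $\varepsilon=\kappa\eta/2$. Given $\mathcal K$, a set $Q$ of $s\ge3$ examples, and $l\le N^c$, the set $A^Q_{\mathcal K,l}$ can be enumerated without repetition in setup time $O(N^{2-\varepsilon})$ and $i$th step time*

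$$O(|t_i|)\ \text{ if } i\le N^{2-\eta}\text{ or } i\ge N^2,\qquad O(|t_i|+N^\eta)\ \text{ otherwise.}$$

*For every $i$, the first $i$ terms are printed in total time $O\big(N^{2-\varepsilon}+\min(iN^\eta,m^s)+\sum_{j\le i}|t_j|\big)$.*

*Proof.* The proof occupies Sections 4.1–4.3. We may assume that $N$ is large.

### 4.1 Partition of the equalities

Divide the examples into three blocks of sizes $s_1,s_2,s_3\in\{\lfloor s/3\rfloor,\lceil s/3\rceil\}$. Since $s\ge3$, we have $s/5\le s_j\le s/2$. Tuples are stored as integers in base $n$, so they can be split into blocks and reassembled in constant time.

Fix a symbol $f$, and let $E_j$ be the set of its equalities in $\mathcal K^{s_j}$. Its equalities in $\mathcal K^s$ are the triples $(e_1,e_2,e_3)\in E_1\times E_2\times E_3$.

For later use we allow $f$ any arity up to $r$, and put $g=\lceil(r+1)/3\rceil$. The *places* of an equality are its arguments and its value. Divide them into groups $G_1,G_2,G_3$ of at most $g$ places each, with the value in $G_3$. For $r=2$ and binary $f$, the groups are the first argument, the second argument and the value. The next lemma is a combinatorial form of Strassen's use of three factors [17, 4].

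**Lemma 6.** *Let $f$ have at most $\bar m$ equalities in $\mathcal K$, and let $\sigma$ be an integer with $1\le\sigma\le(\bar m/n^g)^{\lfloor s/3\rfloor}$. For any $L_j\subseteq E_j$, the set $L_1\times L_2\times L_3$ is a disjoint union of at most $8\bar m^s/\sigma^3$ "cubes" $P_1\times P_2\times P_3$ with $|P_j|\le\sigma$. Within a cube, the tuple at a place of $G_j$ does not depend on $e_j$. The sets $P_j$ are found in time $O(\sum_j\bar m^{s_j})$.*

*Proof.* Distribute $L_j$ into buckets according to the entries at the places of $G_j$. Cut each bucket into pieces of size $\sigma$ and at most one smaller piece. The number of pieces is at most

$$|L_j|/\sigma+n^{gs_j}\le2\bar m^{s_j}/\sigma.$$

Take all products of three pieces. □

A *line* of a cube is a set $\{e_1\}\times\{e_2\}\times P_3$. All rules on a line have the same head. The *key of a line* is the least key of its rules.

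For $r=2$ and binary $f$, the first argument depends only on $(e_2,e_3)$, the second only on $(e_1,e_3)$, and the head only on $(e_1,e_2)$. Given weights for the tuples, one matrix product therefore gives the keys of all lines of a cube in time $O(\sigma^{3-\kappa})$, provided $l\le\sigma^{O(1)}$. Here $l+1$ represents $\infty$ and fills missing entries.

### 4.2 Computation of the least weights

**Lemma 7.** *Under the assumptions of Theorem 5, the values $p(z)$ for all $z\in\mathcal D^s$ can be computed in time $O(N^{2-\kappa/600})$.*

*Proof.* Put

$$\Delta=\lfloor N^{1/5}\rfloor,\qquad \mu=\lfloor\Delta^{\kappa/105}\rfloor,\qquad d=\mu^{100},\qquad B=\lceil N/(\mu^4d)\rceil.$$

Then $\mu^{105}\le\Delta^\kappa$ and $d^{18}\le\Delta$.

We shall settle the tuples in phases of $B$. Within a phase, a new tuple needs only enough of its cheapest rules to reach $B$ distinct heads. This resembles Spira's use of sorted adjacency lists [15], but our lists are too long to construct. We first ensure that many rules imply many heads.

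*Initial step.* Fix a binary $f$, and write the members of $E_j$ as triples $(x,y,z)$ with $f(x,y)=z$. Call a pair $(x,z)$, or a pair $(y,z)$, *crowded* if it occurs at these places in more than $\mu$ members of $E_j$. Let $L_j$ consist of the members with no crowded pair. Call the rules in $L_1\times L_2\times L_3$ *light*. Then

$$\text{at most }\mu^3\text{ light rules of }f\text{ have a given head and a given first argument,}\tag{1}$$

and likewise for the second argument.

We replace the other rules of $f$ as follows. For each crowded pair $(x,z)$ of block $j$ and each $y'\in\mathcal D^{s-s_j}$, add a node $u$. Add the rules

- $u\leftarrow(y,y')$, with the identity as weight function, for all $y$ with $(x,y,z)\in E_j$;
- $(z,z')\leftarrow\tilde f((x,x'),u)$, for all equalities $f(x',y')=z'$ on the other two blocks.

Treat crowded pairs $(y,z)$ symmetrically. Composing rules of these two kinds gives exactly the rules of $f$ that are not light, some perhaps several times. So $p$ is unchanged on tuples.

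There are at most $n^{2s_j}/\mu$ crowded pairs of each type. Hence there are $O(Nn^{s_j})=O(N^{3/2})$ new nodes and rules of the first kind, and $O(N^2/\mu)$ rules of the second kind. We write down these rules, together with the $O(N)$ rules for variables, constants and unary symbols, and call them *explicit*. The light rules are partitioned by Lemma 6, with $\bar m=n^2$ and $\sigma=\Delta$, into $O(N^2/\Delta^3)$ cubes.

*Iterative step.* Run the algorithm of Section 3.1, relaxing each explicit rule as soon as its arguments are settled. A new phase begins whenever $B$ tuples have been settled in the current one. The added nodes are not counted. There are $O(\mu^4d)$ phases.

Let $S$ be the set of tuples settled before the current phase. Divide $S$, in order of settlement, into consecutive groups $Y_1,\dots,Y_\mu$ of at most $\lceil N/\mu\rceil$ tuples. For each binary $f$, relax light rules as follows.

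**(a)** At the start of the phase, relax all light rules with both arguments in $S$.

**(b)** When a tuple $x$ is settled, relax the light rules for $f(x,y)$ and $f(y,x)$, for all $y$ settled in this phase, including $x$.

**(c)** At the same moment, call a light rule for $f(x,y)=z$ *open* if $y\in S$ and $z\notin S$. Let $a$ be the least index such that at least $\mu^3B$ open rules have $y\in Y_1\cup\dots\cup Y_a$. If there is no such index, let $a=\mu$. Relax all open rules with $y\in Y_1\cup\dots\cup Y_a$. Do the same with the two arguments exchanged.

*Correctness.* We verify $(*)$ before a selection. By the induction in Lemma 2, the earlier nodes were settled correctly and in nondecreasing order of $p$.

Let $\rho$ have settled arguments and an unsettled head. If $\rho$ has been relaxed, its own head satisfies $(*)$. Otherwise $\rho$ is an open rule that was skipped in (c), for some $x$ settled in this phase. Its other argument lies in a group after $Y_a$. Thus at least $\mu^3B$ open rules were relaxed with the same symbol and with $x$ in the same place. By A2, their keys are at most the key of $\rho$.

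By (1), these rules have at least $B$ distinct heads, all outside $S$. Fewer than $B$ tuples have been settled in this phase, so one of these heads is still unsettled. This proves $(*)$.

*Implementation.* Step (a) takes one matrix product per cube, with weight $\infty$ for tuples outside $S$. In (b), the rule with two given arguments is found in constant time from arrays for $E_1,E_2,E_3$, each of size at most $N$.

For (c), consider a cube and cut $P_1$ into $O(\Delta/d)$ parts $I$ of at most $d$ elements. A *segment* is a set $I\times\{e_2\}\times\{e_3\}$. All its rules have the same first argument. There are $O(N^2/d)$ segments in all. Before the first phase, we file each under its first argument.

At the start of every phase, for each cube, part $I$ and group $Y_h$, form the following 0/1 matrices, where $e_1\in I$:

$$U[e_2,e_1]=1\iff\text{the head determined by }(e_1,e_2)\text{ is not in }S,$$

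$$V[e_1,e_3]=1\iff\text{the second argument determined by }(e_1,e_3)\text{ is in }Y_h.$$

Pad them with zeros to sizes $\Delta\times d$ and $d\times\Delta$, and preprocess them by F3. The entry $(UV)[e_2,e_3]$ counts the open rules in the segment $I\times\{e_2\}\times\{e_3\}$ whose second argument is in $Y_h$.

When $x$ is settled, request these counts for all its segments and all $h$. They determine $a$. Fewer than $\mu^3B$ open rules belong to groups before $Y_a$, and the counts show which segments contain them. Scan these segments in time $O(\mu^3Bd)$. Then look up $f(x,y)$ for each $y\in Y_a$, in time $O(N/\mu)$. For the exchanged arguments, cut $P_2$ instead of $P_1$.

*Time.* Each tuple is settled at most once, so each segment takes part in at most $\mu$ requests over the whole run. Up to constant factors, the total costs are:

| Work | Cost |
|---|---|
| initial step, explicit rules, filing of segments | $N^2/\mu$ |
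| products in (a) | $\mu^4d\cdot N^2/\Delta^\kappa$ |
| step (b) | $NB$ |
| preprocessing by F3 | $\mu^4d\cdot\mu\cdot\dfrac{N^2}{\Delta^3}\cdot\dfrac{\Delta}{d}\cdot\dfrac{\Delta^2}{d^{0.063}}=\dfrac{N^2}{\mu^{1.3}}$ |
| requests | $\mu\cdot(N^2/d)\cdot d^{0.437}$ |
| scans and lookups in (c) | $N(\mu^3Bd+N/\mu)$ |

Each entry is $O(N^2/\mu)$. A binary heap for the tentative values adds a factor $O(\log N)$. Since $\mu=\Theta(N^{\kappa/525})$, the lemma follows. □

In particular, take depth as the weight and $l=N+1$. For at most binary operations and $s\ge3$, Lemma 7 then finds the whole subalgebra of $\mathcal K^s$ generated by the input tuples in time $O(N^{2-\kappa/600})$.

### 4.3 Term output

The next lemma holds for every signature and weight function. A rule outside all cubes is treated as a line by itself.

**Lemma 8.** *Let the rules of the system of $\mathcal K^s$ be partitioned into $R$ lines of at most $\sigma$ rules. Suppose that $p$ and the keys of all lines are known. Then $A^Q_{\mathcal K,l}$ can be enumerated in further setup time $O(R+N\sigma)$ and step time $O(|t_i|+u_i)$. Here $u_i\le\sigma$, and $\sum_iu_i$ is at most the number of rules.*

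*Proof.* For each tuple $z$, put the lines with head $z$ and finite key into a binary heap. To *unpack* a line means to list its rules and put those of finite key into a binary heap. This takes time proportional to the length of the line.

The successors of a rule are its children in the heap of its line. The top rule of a line has, in addition, the top rules of the child lines as successors. This defines an annotation, since expansion by first rules terminates by A1. During the setup, unpack the top line of each tuple.

Now run Lemma 4. It needs only the key of a successor until the corresponding move is made. For the top rule of a line that is still packed, this is the known key of the line. We unpack the line when the move is made. Every other rule of the new derivation is copied from an earlier derivation or is a first rule, so its line is already unpacked. Thus each step unpacks at most one line, and no line is unpacked twice. □

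We finish the proof of Theorem 5. Compute $p$ by Lemma 7. Apply Lemma 6 to each binary symbol, with $L_j=E_j$, $\bar m=n^2$ and $\sigma=\lfloor N^{\eta/2}\rfloor$. One product per cube gives the keys of all $O(N^2/\sigma)$ lines in time $O(N^2/\sigma^\kappa)$. Since $\varepsilon\le\kappa/600$, the setup takes time $O(N^{2-\varepsilon})$.

The number of rules is $O(\min(N^2,m^s))$. Lemma 8 therefore gives step time $O(|t_i|+\sigma)$, and $t_i$ is finished by time

$$O\Big(N^{2-\varepsilon}+\min(i\sigma,N^2,m^s)+\sum_{j\le i}|t_j|\Big).\tag{2}$$

If $i\le N^{2-\eta}$, then $i\sigma\le N^{2-\varepsilon}$. If $i\ge N^2$, then $N^2\le\sum_{j\le i}|t_j|$. In both cases (2) is at most $C(N^{2-\varepsilon}+\sum_{j\le i}|t_j|)$ for a constant $C$.

It remains to buffer the output in the standard way. During the setup, simulate $CN^{2-\varepsilon}$ operations of this algorithm and store the finished terms. In step $i$, continue the simulation until $t_i$ is finished and at least $C|t_i|$ operations have been simulated in this step, or until the algorithm ends. Then print $t_i$.

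Unless the algorithm has ended, at least $C(N^{2-\varepsilon}+\sum_{j<i}|t_j|)$ operations have been simulated before step $i$. So in the two cases above the step takes time $O(|t_i|)$. In every case it takes time $O(|t_i|+\sigma)$, and (2) remains valid. This proves Theorem 5. □

### 4.4 Other weights and arities

For small $l$, the cubes give a saving for every weight function, and also for many sparse algebras. Let $\omega\in[2,3]$ be such that $\sigma\times\sigma$ Boolean matrices can be multiplied in time $O(\sigma^\omega)$. For instance, $\omega=2.38$ is admissible [8].

**Theorem 9.** *Let $\Sigma$ have greatest arity $r\ge1$, let $g=\lceil(r+1)/3\rceil$, and let $w$ be any weight function. For $s\ge3$, $l\ge1$ and any integer $1\le\sigma\le(m/n^g)^{\lfloor s/3\rfloor}$, the set $A^Q_{\mathcal K,l}$ can be enumerated without repetition in setup time $O(l^rm^s/\sigma^{3-\omega})$ and step time $O(|t_i|+\sigma)$.*

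*Proof.* Apply Lemma 6, with $\bar m=m$ and $L_j=E_j$, to every symbol of positive arity. We find the lines and tuples of weight $\lambda$ for $\lambda=0,1,\dots,l$ in turn. Variables and constants are entered directly at their weights.

In round $\lambda$, consider every symbol $f$ and every vector $q$ of argument weights with $\tilde f(q)=\lambda$. These pairs are put into buckets in advance. By A1, the tuples of each weight occurring in $q$ are already known.

Within a cube, the condition that the arguments in $G_j$ have their prescribed weights is a Boolean matrix indexed by the two coordinates other than $e_j$. Multiply the matrices for $G_1$ and $G_2$ along $e_3$, and intersect the result with the matrix for $G_3$. This finds the lines containing a rule with argument weights $q$. Those lines that have no key yet get key $\lambda$, and those of their heads that have no weight yet get $p=\lambda$.

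There are $O(l^r)$ pairs $(f,q)$, each costing $O(m^s\sigma^{\omega-3})$. Now apply Lemma 8. The remaining setup fits the bound, because there are $O(m^s/\sigma)$ lines and both $N\sigma$ and $m^{s_j}$ are at most $m^s/\sigma^2$. □

For $r=2$ and $m\ge n^{1+\delta}$ with fixed $\delta>0$, one can take $\sigma$ to be a small fixed power of $m^s$. The setup is then polynomially smaller than $m^s$ whenever $l=N^{o(1)}$.

For higher arities with sum or maximum weights, the exponent can be lowered at no cost in step time. The idea of changing a few coordinates at a time is that of Yates's algorithm (see [4]) and of [7]. A similar exponent for arithmetic circuits appears in [5].

**Theorem 10.** *Let $\Sigma$ have greatest arity $r\ge3$, and put $h=\lceil(r+1)/2\rceil$. Suppose that each $\tilde f$ of arity greater than $h$ is a constant plus the sum or the maximum of its arguments. For every fixed integer $\gamma\ge2$ and all $s$ and $l$, the set $A^Q_{\mathcal K,l}$ can be enumerated without repetition in setup time $O(n^{hs+(r-h)\lceil s/\gamma\rceil})$ and step time $O(|t_i|)$.*

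For comparison, $m^s\ge n^{rs}$ if an operation of arity $r$ is total.

*Proof.* Write down the rules of arity at most $h$. Divide the examples into at most $\gamma$ blocks of sizes $s_j\le\lceil s/\gamma\rceil$. For a symbol $f$ of greater arity, call its first $h$ arguments the *front*. Call its other arguments and its value the *back*. The back has at most $h$ places.

A node of level $j$ for $f$ specifies the back entries in blocks $1,\dots,j$ and the front entries in the other blocks. Each level has at most $n^{hs}$ nodes. We use three kinds of rules.

- A node of level 0 is derived from the $h$ tuples it specifies, with their sum or maximum as weight.
- An equality for $f$ in $\mathcal K^{s_j}$ leads from level $j-1$ to level $j$. It replaces its front by its back in block $j$ and keeps the weight. There are at most $n^{rs_j+h(s-s_j)}$ such rules.
- A node of the last level, together with the remaining arguments it specifies, derives the value it specifies. The weight is the constant of $\tilde f$ plus the sum or maximum.

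Complete chains of these rules correspond bijectively to the equalities for $f$ in $\mathcal K^s$. Hence derivations of the output tuple correspond bijectively to the terms satisfying $Q$. Weights are preserved, and sizes grow by a factor of at most $\gamma+2$. Apply Lemmas 3 and 4. The factor $\log\log N$ on the number of nodes is absorbed by $n^{\lceil s/\gamma\rceil}\ge N^{1/\gamma}$. □

## 5 Limits of the method

The algorithms of [2], and those of Theorems 1 and 9, use the functions $\tilde f$ only by evaluating them. No algorithm of this kind can achieve the bounds of Theorem 5 for all weight functions.

**Proposition 11.** *Fix $s$, and let $\Sigma$ have two unary symbols and one binary symbol. Consider a deterministic algorithm that is correct for all weight functions and has access to them only by evaluation. For arbitrarily large $N$, there are an input with $l=O(N)$ and a weight function for which the answer is a single term of size $O(N)$, but the algorithm makes $\Omega(N^2)$ evaluations before printing it.*

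*Proof.* For large $\nu$, take distinct primes $n_1,\dots,n_s\in[\nu,2\nu]$ with product $P$. The domain consists of a lower and an upper copy of each $\mathbb Z_{n_j}$, so $N=\Theta(P)$. The symbol $u$ adds 1 in the lower copies, and $v$ adds 1 in the upper copies. The symbol $f$ maps two elements of a lower copy to their sum in the corresponding upper copy. Nothing else is defined. Example $j$ has the lower $0$ of $\mathbb Z_{n_j}$ as input and the upper $-1$ as output.

By the Chinese remainder theorem, the terms satisfying all examples are

$$v^{q}\big(f(u^{p_1}(x_1),u^{p_2}(x_1))\big),\qquad p_1+p_2+q\equiv-1\pmod P.$$

Put $\tilde u(p)=p+1$, $\tilde v(p)=p+2$ and $\tilde f(p_1,p_2)=2(p_1+p_2)+1+\chi(p_1,p_2)$. Here $\chi$ equals 1 everywhere except at one pair with $p_1+p_2<P$, where it equals 0. Axioms A1 and A2 hold.

The displayed term has weight $2(p_1+p_2+q)+1+\chi(p_1,p_2)$. For $l=2P-1$, the answer is therefore the single term determined by the exceptional pair. An adversary answers evaluations with $\chi=1$ as long as possible. While two candidate pairs remain unevaluated, no output is correct for both. So at least $P(P+1)/2-1$ evaluations are needed. □

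Two questions remain open. We have not removed the term $N^\eta$ from Theorem 5 in the range $N^{2-\eta}<i<N^2$. We also obtain no polynomial saving for sparse algebras with binary operations when $l$ is large.

The results are asymptotic, and no computer experiments were made. For size and depth, $\kappa=0.0005$ gives only $\varepsilon=\eta/4000$, and the constants hidden in F2 and F3 are very large. The records of Lemma 4 may also need more memory than the single current term kept in [2].
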